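# Covariance-assisted tensor response regression under Huber contamination

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Zhang (2024) bounded the error of a covariance-assisted estimator for low-rank tensor response regression, assuming uncontaminated tensor t errors with more than four degrees of freedom. We study the same model when each observation is replaced, with a small known probability $\epsilon$, by a draw from an arbitrary distribution. Let $p$ be the number of response entries, $p_1$ the largest mode dimension, $k=p/p_1$ and $\kappa=p_1/k$. We assume that the order, rank, number of predictors and signal size are bounded, the design is nondegenerate, and the scale matrices are well conditioned with a fixed eigengap. For $n\gtrsim1+\kappa$ and any fixed positive degrees of freedom, we obtain an error of order $\sqrt{(1+\kappa)/n}+\epsilon+\sqrt{\epsilon/k}$. This is minimax optimal when $\epsilon=0$ or $n\le p$. It is attained in polynomial time if also $n\gtrsim\epsilon^2\kappa^2\log^3(np)$. When $k^2\ge p_1$, a lower bound for low-degree polynomial tests matches the last condition up to logarithmic factors.

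**Keywords and phrases:** Envelope method, Huber contamination, Low-degree polynomials, Minimax rate, Tensor t-distribution.

## 1. INTRODUCTION

Brain images and multichannel recordings give each subject a response that is an array, often with many more entries than there are subjects. Regression with such a response needs structure. Sun and Li [20] use a sparse low-rank coefficient, and Li and Zhang [15] tie the coefficient to the covariance through a tensor envelope. Wang, Zhang and Mai [23] combine sparsity with a tensor t-distribution to allow heavy tails.

Wang and Zhang [22] introduced the covariance-assisted tensor low-rank (CATL) model, in which the factors of the coefficient $B$ are eigenvectors of the mode-wise scale matrices. For a $p_1\times\cdots\times p_M$ response with $p$ entries, put $\kappa=\max_m p_m^2/p$. At a fixed confidence level, their Theorem 1 states that

$$\|\widehat B^{\rm CATL}-B\|_F=O\Big(\sqrt{1/n}+\sqrt{\kappa/n}+\sqrt{\log(n)/p}\Big).\tag{1}$$

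Among other conditions, it requires more than four degrees of freedom, $\kappa=o(n)$, $\log n=o(p)$, and a lower bound on every signal coefficient. It also requires all observations to follow the model. A tensor t error can be very large, but its shape is always governed by the same scale matrices. A faulty scan need not have that shape, and it can distort the eigenvectors on which the method depends.

In this article we allow such observations through Huber's contamination model [13], with contamination probability $\epsilon$. We keep the rank and the number of predictors fixed, as [22] does, and we make its eigenvalue separation quantitative. Under the conditions of Section 5 there are three contributions.

Firstly, we replace (1) by the bound $\sqrt{(1+\kappa)/n}+\epsilon+\sqrt{\epsilon/k}$, where $k=p/\max_mp_m$. At $\epsilon=0$ this removes the last term of (1), the moment condition, the condition $\log n=o(p)$ and the minimum signal condition. We prove a matching lower bound when $\epsilon=0$ or $n\le p$.

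Secondly, the bound is attained in polynomial time once $n\gtrsim1+\kappa+\epsilon^2\kappa^2\log^3(np)$. The last term is not needed when $\kappa\le1$.

Thirdly, we give evidence that the term $\epsilon^2\kappa^2$ is a real computational cost. If $k^2\ge\max_mp_m$ and $\kappa\le n\ll\epsilon^2\kappa^2/D^2$, then polynomials of degree $D$ cannot separate a coefficient of constant size from zero.

Section 2 collects notation and two known results. Section 3 gives the model, Section 4 the estimator, and Section 5 the theory. Section 6 compares the results with earlier work, and Section 7 discusses their limits. All proofs are in the Appendix.

## 2. PREPARATIONS

### 2.1 Tensor notation

For $U\in\mathbb R^{p_1\times\cdots\times p_M}$, we write $U_{(m)}$ for the mode-$m$ matricization, $\times_m$ for the mode-$m$ product, and $[\![U;H_1,\ldots,H_M]\!]=U\times_1H_1\cdots\times_MH_M$. The outer product is $\circ$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\|\cdot\|_F$ is the Frobenius norm. We order the modes so that $p_1\ge\cdots\ge p_M\ge2$, and set

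$$p=\prod_mp_m,\qquad k_m=p/p_m,\qquad k=k_1,\qquad \kappa=p_1/k .$$

Thus $k_m\ge k$ and $p_m/k_m\le\kappa$ for every $m$.

### 2.2 Tensor t-distribution and scale mixtures

Let $Z$ have independent standard normal entries, let $G>0$ be independent of $Z$, and put

$$E=G^{-1/2}[\![Z;\Sigma_1^{1/2},\ldots,\Sigma_M^{1/2}]\!].\tag{2}$$

The choice $G\sim\chi^2_\nu/\nu$ gives the tensor t-distribution of [23]. The choice $G=1$, denoted by $\nu=\infty$, gives the tensor normal distribution. Our estimator does not use the law of $G$.

### 2.3 Two known results

Markov's inequality applied to the exponential of a binomial variable gives

$$\mathbb P\{\mathrm{Bin}(u,\pi)>2u\pi+x\}\le e^{-x}.\tag{3}$$

Combining (3) with Proposition 1.6 of Diakonikolas, Kane and Pensia [4] gives the following statement, with absolute constants.

**Proposition 1.** *Let $P_0$ be a distribution on a Euclidean space with mean $\mu$ and covariance $\Psi$. Let $x\ge1$ and $\pi+x/u\le c$. There is a polynomial-time algorithm that takes $\pi$, $x$ and $u$ independent draws from $(1-\pi)P_0+\pi Q_0$, with $Q_0$ arbitrary, and returns $\widehat\mu$ such that, with probability at least $1-2e^{-x}$,*

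$$\|\widehat\mu-\mu\|\le C\Big\{\sqrt{\operatorname{tr}(\Psi)/u}+\sqrt{\|\Psi\|(\pi+x/u)}\Big\}.$$

The second result is a matrix Chernoff bound obtained by Tropp's method [21].

**Proposition 2.** *Let $T_1,\ldots,T_u$ be adapted, integrable, positive semidefinite $d\times d$ matrices, and let $b,x>0$. With probability at least $1-e^{-x}$, either $\max_j\|T_j\|>b$ or*

$$\Big\|\sum_jT_j\Big\|\le2\Big\|\sum_j\mathbb E_{j-1}T_j\Big\|+b(x+\log d).$$

To see this, let $T_j'=T_j1\{\|T_j\|\le b\}$. Then $\log\mathbb E_{j-1}e^{T_j'/b}\preceq2\mathbb E_{j-1}T_j/b$. By Lieb's concavity theorem, $\operatorname{tr}\exp\{\sum_{i\le j}(T_i'-2\mathbb E_{i-1}T_i)/b\}$ is a supermartingale starting at $d$, and Markov's inequality applies.

## 3. MODEL

A clean observation $(X,Y)\sim P$, with $X\in\mathbb R^q$, satisfies

$$Y=\sum_{l=1}^qB_lX_l+E,\qquad B_l=\sum_{r=1}^{R_0}\alpha_{rl}\,\gamma_{1r}\circ\cdots\circ\gamma_{Mr},\qquad \Sigma_m\gamma_{mr}=\lambda_{mr}\gamma_{mr}.\tag{4}$$

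Here $0\le R_0\le R$, the error is given by (2), and $Z$ is independent of $(X,G)$. With t errors independent of $X$, this is the CATL model of [22]. We write $B$ for the stacked coefficient and $\mathcal E_m=\operatorname{span}(\gamma_{m1},\ldots,\gamma_{mR_0})$.

We observe $n$ independent draws from

$$(1-\epsilon)P+\epsilon Q.\tag{5}$$

The distribution $Q$ is arbitrary. It may depend on $P$, and it may alter both the predictor and the response. An upper bound on the true contamination probability can serve as $\epsilon$.

## 4. A CONTAMINATION-RESISTANT ESTIMATION METHOD

We first remove $B$ and $G$ from the covariance problem. Given $q+1$ observations, choose a unit vector $a$, depending only on their predictors, such that $\sum_ia_iX_i=0$. Form the contrast $U=\sum_ia_iY_i$ and, for mode $m$, the matrix

$$S=p_mU_{(m)}U_{(m)}^T/\|U\|_F^2,\tag{6}$$

with $S=0$ if $U=0$. If the whole group is clean, then conditionally on its predictors and scales, $U$ is a positive multiple of a tensor normal variable. The law of $S$ then depends only on $\Sigma_1,\ldots,\Sigma_M$. We call it the clean law and denote its mean by $A_m$.

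**Lemma 1.** *If the eigenvalues of every $\Sigma_m$ lie in $[c_0,1/c_0]$, then $\|A_m\|\le c_0^{-2M}$ and $A_m=h_m(\Sigma_m)$ for a function $h_m$ satisfying*

$$h_m(\lambda')-h_m(\lambda)\ge c_0^{2M-1}(\lambda'-\lambda)/3\qquad(c_0\le\lambda\le\lambda'\le1/c_0).$$

So $A_m$ has the same eigenspaces as $\Sigma_m$, and eigengaps shrink by at most a constant factor.

Next we down-weight any small set of contrasts that has a large effect in some direction. Given $S_1,\ldots,S_N$ and an integer $s$, let

$$\mathcal W=\Big\{w\in[0,1]^N:\sum_j(1-w_j)\le s\Big\},\qquad F_0(w)=\max_{|T|\le s}\Big\|\frac1N\sum_{j\in T}w_jS_j\Big\|.$$

The criterion $F_0$ involves a search over subsets. To relax it, let $\mathcal K$ be the set of positive semidefinite block matrices $\Omega=(\Omega_{ij})_{i,j=0}^N$ in which every $p_m\times p_m$ block is symmetric and

$$\operatorname{tr}\Omega_{00}=1,\qquad\Omega_{0j}=\Omega_{jj}\quad(j\ge1),\qquad\sum_{j\ge1}\operatorname{tr}\Omega_{jj}\le s.$$

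Define

$$F_1(w)=\max_{\Omega\in\mathcal K}\frac1N\sum_{j=1}^Nw_j\langle S_j,\Omega_{jj}\rangle.$$

The choice $\Omega_{ij}=b_ib_jvv^T$, with $\|v\|=1$, $b_0=1$ and $b_j=1\{j\in T\}$, shows that $F_0\le F_1$. Minimizing $F_1$ over $\mathcal W$ is a semidefinite program of polynomial size.

**Algorithm 1.** The inputs are $\epsilon$, $R$, $c_0$, a confidence parameter $t\ge1$, and a criterion $F\in\{F_0,F_1\}$.

1. *Contrasts.* Put $N=\lfloor n/\{4(q+1)\}\rfloor$ and form $2N$ contrasts from disjoint groups. Carry out Steps 2–4 for each mode $m$.

2. *Pilot.* Set $s=\lceil2(q+2)\epsilon N+3t\rceil$, or $s=0$ if $\epsilon=0$. Using the first $N$ contrasts, find $\widehat w$ that minimizes $F$ over $\mathcal W$ to within $1/N$. Put $\widehat A=N^{-1}\sum_j\widehat w_jS_j$.

3. *Decomposition.* Put $g=c_0^{2M}/6$. Cut the ordered eigenvalues of $\widehat A$ at every gap of at least $g$, and retain the groups with at most $R$ members. Let $V$ contain the retained orthonormal eigenvectors and $V_\perp$ the others. Write
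$$V_K=V+V_\perp K,\qquad\mathcal TK=(V_\perp^T\widehat AV_\perp)K-K(V^T\widehat AV).$$

4. *Refinement.* Put $\rho=\sqrt{(t+\kappa)/N}$ and $J=\lceil\log_4(1/\rho)\rceil$. From the other $N$ contrasts, form disjoint batches of sizes $N_j=\lfloor2^{-j}N\rfloor$, $j=1,\ldots,J$. Start from $K_J=0$. For $j=J,\ldots,1$, apply Proposition 1 to the matrices $SV_{K_j}$ in batch $j$, with $\pi=(q+1)\epsilon$ and $x=t+j$. Call the output $\widehat\mu_j$ and set
$$K_{j-1}=K_j-\mathcal T^{-1}\{(V_\perp^T-K_jV^T)\widehat\mu_j\}.$$
Let $\widehat\Gamma_m$ be an orthonormal basis of the range of $V_{K_0}$. If $V$ or $V_\perp$ is empty, take $\widehat\Gamma_m=V$.

5. *Regression.* Divide the unused observations into blocks of size $q$, and discard blocks with a singular design matrix. In each remaining block, solve the $q$ equations $Y_i=\sum_l\widetilde B_lX_{il}$. Let $\widehat\Theta_l$ be the entrywise median over blocks of $[\![\widetilde B_l;\widehat\Gamma_1^T,\ldots,\widehat\Gamma_M^T]\!]$.

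6. *Output.* Return $\widehat B_l=[\![\widehat\Theta_l;\widehat\Gamma_1,\ldots,\widehat\Gamma_M]\!]$. Return zero if no block remains or some $\widehat\Gamma_m$ is empty.

The pilot needs only constant accuracy, because Step 4 reduces its error geometrically. Step 3 retains a bounded number of directions, so no selection based on signal strength is needed. With $F=F_1$, the running time is polynomial in $n$ and $p$.

## 5. THEORY

Fix $M,q,R\ge1$ and $c_0\in(0,1)$. From here on, positive constants $c,C,c_1,\ldots$ may depend on these four numbers and on nothing else. We use the following assumptions.

- **(B1)** The eigenvalues of each $\Sigma_m$ lie in $[c_0,1/c_0]$. Those on $\mathcal E_m$ differ from those on $\mathcal E_m^\perp$ by at least $c_0$.
- **(B2)** For every unit vector $a$, we have $P(|a^TX|\ge c_0,\ \|X\|\le1/c_0,\ G\ge c_0)\ge c_0$.
- **(B3)** $\|B\|_F\le1/c_0$.

Assumption (B1) is Assumption (A1) of [22] with "distinct" replaced by a fixed gap. A quantitative gap is also needed for (1) to hold uniformly, as we explain after Theorem 2.

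Assumption (B2) holds, for suitable $c_0$, if $X$ is bounded, $\mathbb EXX^T$ is bounded below, and the errors are t with any fixed $\nu>0$ and independent of $X$. This follows from the Paley–Zygmund inequality applied to $(a^TX)^2$ and to $G$. The assumption also allows unbounded predictors and scales that depend on $X$. Assumption (B3) keeps only the upper half of the signal condition in [22].

**Theorem 1.** *There are constants $c_1,c_2,C_1,C$ with the following property. Assume (4), (5) and (B1)–(B3). Let $t\ge1$, $0\le\epsilon\le c_1$ and $n\ge C_1(t+\kappa)$.*

*(a) With $F=F_0$, with probability at least $1-Ce^{-t}$,*

$$\|\widehat B-B\|_F\le C\Big\{\sqrt{\frac{t+\kappa}{n}}+\epsilon+\sqrt{\frac\epsilon k}\Big\}.\tag{7}$$

*(b) The same conclusion holds for the polynomial-time estimator with $F=F_1$ if $\epsilon=0$ or*

$$(\epsilon+t/n)\,\kappa\le c_2\max\big\{1,\sqrt{n/L^3}\big\},\qquad L=t+\log(np).\tag{8}$$

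*The constants can be chosen so that (8) is automatic when $\kappa\le1$.*

If $n\le p=\kappa k^2$, then $1/k\le\sqrt{\kappa/n}$, and hence $2\sqrt{\epsilon/k}\le\epsilon+\sqrt{\kappa/n}$. This gives the following corollary.

**Corollary 1.** *Under the conditions of either part of Theorem 1, suppose that $\epsilon=0$ or $n\le p$. Then $\|\widehat B-B\|_F\le C\{\sqrt{(t+\kappa)/n}+\epsilon\}$ with probability at least $1-Ce^{-t}$.*

At a fixed confidence level, this rate cannot be improved.

**Theorem 2.** *Fix $\nu\in(0,\infty]$, and let $c_0$ be sufficiently small in terms of $q$ and $\nu$. Let $0\le\epsilon\le1/2$. For every estimator $\widetilde B$, there are a model (4) with $\nu$ degrees of freedom satisfying (B1)–(B3) and a distribution $Q$ such that*

$$\mathbb P\Big[\|\widetilde B-B\|_F\ge c\min\Big\{1,\sqrt{(1+\kappa)/n}+\epsilon\Big\}\Big]\ge1/4.$$

If the gap in the first mode is reduced to $\Delta\in[0,1/2]$, the proof gives the lower bound

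$$c\min\Big\{1,\sqrt{p_1/\{n(1+k\Delta^2)\}}\Big\}.\tag{9}$$

For $\Delta\le k^{-1/2}$, this has order $\min\{1,\sqrt{p_1/n}\}$. Merely distinct eigenvalues therefore cannot give (1) or (7) uniformly.

We now turn to condition (8). For two laws $\mathbb P_0,\mathbb P_1$ of the sample, define

$$\mathrm{Adv}_D=\sup_f\frac{|\mathbb E_1f-\mathbb E_0f|}{\sqrt{\operatorname{Var}_0f}}.$$

The supremum is over nonconstant polynomials of degree at most $D$ in the response entries, whose coefficients may be arbitrary functions of the predictors.

**Theorem 3.** *Let $c_0$ be sufficiently small in terms of $q$. Let $0<\epsilon\le1/2$, $D\ge1$ and $\epsilon^2\kappa\ge CD$. Among models (4)–(5) with normal errors satisfying (B1)–(B3), there are a null model with $B=0$ and a prior on models with $\|B\|_F=c\sqrt\epsilon$ such that the two laws of the sample satisfy*

$$\mathrm{Adv}_D^2\le\exp\Big(\frac{CnD^2}{\epsilon^2\kappa^2}\Big)-1.$$

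*If $k^2\ge p_1$, the same holds with $\|B\|_F=2^{-(M-1)/2}$.*

An estimator whose error is below half the signal size distinguishes these hypotheses through its norm. Suppose that $k^2\ge p_1$, that $\epsilon$ is small, and that $\kappa\ll n\ll\epsilon^2\kappa^2/D^2$. Then the estimator of Theorem 1(a) distinguishes them, while $\mathrm{Adv}_D\to0$. For polylogarithmic $D$, this matches (8) up to logarithmic factors.

Theorem 3 is a statement about polynomials. It is evidence of computational hardness and does not prove it; see [1] for limits of this kind of evidence.

As an example, take $M=2$, $p_2\asymp p_1^{2/3}$ and a small fixed $\epsilon$. Error $O(\epsilon)$ is attainable with about $p_1^{1/3}$ observations, and in polynomial time with about $p_1^{2/3}\log^3p_1$. Without an eigengap, (9) requires order $p_1$ observations.

## 6. COMPARISON

### 6.1 Tensor response regression

The closest result is Theorem 1 of [22]. The model and the idea of projecting on estimated covariance eigenvectors come from that paper. Both analyses split the sample. Table 1 lists the differences, with the eigengap fixed in both columns.

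*Table 1. Comparison at a fixed confidence level*

| | Theorem 1 of [22] | This paper |
|---|---|---|
| Degrees of freedom | $\nu>4$ | any fixed $\nu>0$ |
| Condition $\log n=o(p)$ | required | not required |
| Minimum signal | required | not required |
| Error at $\epsilon=0$ | $\sqrt{(1+\kappa)/n}+\sqrt{\log(n)/p}$ | $\sqrt{(1+\kappa)/n}$ |
| Contamination | not covered | small constant fraction |
| Matching lower bound | not given | if $\epsilon=0$ or $n\le p$ |

Gao [8] obtains minimax rates for multivariate and reduced-rank regression under (5), using regression depth. Those models do not link the coefficient to the covariance, and their rates grow with the response dimension. Hirari et al. [11] develop tensor regression methods for casewise and cellwise outliers. We know of no earlier minimax result for the CATL model under contamination.

### 6.2 Covariance estimation and other related methods

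Sharp guarantees for Kronecker factors are available for clean normal data [7, 10]. Mode-wise spatial signs such as (6) have been used for heavy-tailed tensors in [16, 24]. The integral formula behind Lemma 1 is known; see [6].

For contaminated Gaussian vectors in $\mathbb R^d$, Diakonikolas, Hopkins, Pensia and Tiegel [3] estimate the covariance to constant spectral accuracy in polynomial time from about $d^{1+\delta}+\epsilon^2d^{2+2\delta}$ observations, for any fixed $\delta>0$. They allow a stronger adversary than we do. Even if the $nk$ mode-one fibers of our data were independent Gaussian vectors, their bound would require at least $n\gtrsim\epsilon^2\kappa^2k$. Condition (8) saves the factor $k$, up to logarithms, by using the fact that the fibers of one observation are contaminated together.

Several devices in the proofs are borrowed.

- The criterion $F_0$ is a form of resilience [18]. Its certification for vectors is the subject of [3].
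- Applying Cauchy–Schwarz and then rearranging indices to reduce a spectral norm comes from work on tensor decomposition [9, 12].
- Step 4 is a noisy version of Stewart's iteration for invariant subspaces [19], and Step 5 is a median of Theil–Sen type.
- The term $\epsilon$ in Theorem 2 follows the argument of Chen, Gao and Ren [2].
- Theorem 3 adapts the hidden-direction constructions of [3, 5, 17].

## 7. DISCUSSION

Under (B1)–(B3) and for $1+\kappa\lesssim n\le p$, a small contamination probability $\epsilon$ adds exactly the order $\epsilon$ to the minimax error of the CATL model. When one mode is much longer than the product of the others, contamination also appears to carry a computational cost.

Some questions remain open. Our upper and lower bounds can differ when $p_1/n<\epsilon<1/k$, which requires $n>p$. When $k^2<p_1$, Theorem 3 concerns only errors below order $\sqrt\epsilon$. The algorithm needs $\epsilon$, $R$ and $c_0$ as inputs, and the proof does not cover an adversary who inspects the clean sample. Finally, the semidefinite program is large, and we have not studied its numerical performance.

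## APPENDIX: PROOFS

In Sections A.1–A.4 we fix a mode $m$ and write $A=A_m$ and $\Sigma=\Sigma_M\otimes\cdots\otimes\Sigma_1$.

### A.1 The clean law

*Proof of Lemma 1.* Rotate every mode to an eigenbasis of its scale matrix. The diagonal entries of $\Sigma$ are $\lambda_a\mu_b$, where $\lambda_a$ is an eigenvalue of $\Sigma_m$, and $\mu_1,\ldots,\mu_{k_m}\ge c_0^{M-1}$ are products of eigenvalues of the other modes. Sign symmetry makes $A$ diagonal. The identity $1/y=\int_0^\infty e^{-uy}du$ and Gaussian integration give

$$A_{aa}=h_m(\lambda_a):=p_m\sum_b\varphi(\lambda_a\mu_b),\qquad\varphi(x)=\int_0^\infty\frac{x}{1+2ux}\det(I+2u\Sigma)^{-1/2}du.$$

For $0<x\le x'\le c_0^{-M}$, the inequality $1+y\le e^y$ yields

$$\varphi(x')-\varphi(x)=(x'-x)\int_0^\infty\frac{\det(I+2u\Sigma)^{-1/2}}{(1+2ux)(1+2ux')}du\ge\frac{x'-x}{\operatorname{tr}\Sigma+2x+2x'}\ge\frac{c_0^M(x'-x)}{3p}.$$

Summing over $b$ proves the bound on $h_m$. Each squared entry of $U/\|U\|_F$ is at most $c_0^{-2M}$ times the corresponding squared entry of a uniform unit vector, whose mean is $1/p$. Hence $A_{aa}\le c_0^{-2M}$. ∎

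**Lemma 2.** *Under (B1), let $S,S_1,\ldots,S_u$ be independent with the clean law.*

*(a) For every matrix $H$, $\operatorname{Var}\langle H,S\rangle\le C\|H\|_F^2/k_m$.*

*(b) Let $\Pi$ be an orthogonal projection of rank at most $\ell$, let $x\ge1$, and put $y=(\ell+x)/k_m$. With probability at least $1-e^{-x}$,*

$$\Big\|\Pi\sum_{j=1}^u(S_j-A)\Pi\Big\|\le C(\sqrt{uy}+y).$$

*Proof.* The vectorization of $\bar U=U/\|U\|_F$ has the law of $\Sigma^{1/2}\theta/\|\Sigma^{1/2}\theta\|$, with $\theta$ uniform on the unit sphere of $\mathbb R^p$. This is a $C$-Lipschitz function of $\theta$. The uniform law on this sphere, and every finite power of that law, satisfy Poincaré and logarithmic Sobolev inequalities with constant $C/p$ [14].

For (a), we may take $H$ symmetric. The gradient of $\langle H,S\rangle$ in $\bar U_{(m)}$ is $2p_mH\bar U_{(m)}$. Its expected squared norm is $4p_m\operatorname{tr}(H^2A)\le Cp_m\|H\|_F^2$. The Poincaré inequality gives (a).

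For (b), fix a unit vector $v$. The function $f=(\sum_jv^TS_jv)^{1/2}$ is $C\sqrt{p_m}$-Lipschitz in $(\theta_1,\ldots,\theta_u)$. So $f-\mathbb Ef$ is sub-Gaussian with variance parameter $C/k_m$, and $|\mathbb Ef-(\mathbb Ef^2)^{1/2}|\le C/\sqrt{k_m}$. Take a $1/4$-net of the unit sphere in the range of $\Pi$, of size at most $9^\ell$. With probability at least $1-e^{-x}$, we have $|f-(u\,v^TAv)^{1/2}|\le C\sqrt y$ at every point of the net. Since $\|A\|\le C$, this gives $|f^2-u\,v^TAv|\le C(\sqrt{uy}+y)$. The spectral norm is at most twice the maximum over the net. ∎

### A.2 The semidefinite relaxation

**Lemma 3.** *Assume (B1). Let $\max(1,\kappa)\le\Lambda\le CN$, and suppose that $\|S\|\le\Lambda$ has probability at least $1/2$ under the clean law. Let $S_1,\ldots,S_u$, with $u\le N$, be independent draws from the clean law conditioned on this event. Let $s\ge1$ and $\eta=s/N$. With probability at least $1-Ce^{-t}$,*

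$$\max_{\Omega\in\mathcal K}\frac1N\sum_{j=1}^u\langle S_j,\Omega_{jj}\rangle\le C\Big[\eta+\frac\Lambda N+\Big\{\eta+\eta\Lambda\sqrt{L^3/N}\Big\}^{1/2}\Big].$$

*Proof.* Put $\bar A=\mathbb ES_1$ and $W_j=S_j-\bar A$. The conditioning at most doubles the expectation of any nonnegative variable. Also $\operatorname{tr}S_j=p_m$ and $\operatorname{rank}S_j\le k_m$. Therefore

$$\|\bar A\|\le C,\qquad\mathbb E\langle H,W_j\rangle^2\le C\|H\|_F^2/k_m,\qquad\|W_j\|_F^2\le2\Lambda p_m.\tag{10}$$

Let $\mathcal M$ be the symmetric block matrix with zero diagonal blocks whose $(j,i)$ block is $W_iW_j$ for $i\ne j$. The reversed order of the factors is essential.

*Step 1: reduction to $\|\mathcal M\|$.* Fix $\Omega\in\mathcal K$ and put $f=\sum_{j=1}^u\langle S_j,\Omega_{jj}\rangle$. Take auxiliary random vectors $y_0,\ldots,y_N$ with $\mathbb E_yy_iy_j^T=\Omega_{ij}$. The constraints defining $\mathcal K$ and Cauchy–Schwarz give

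$$f\le Cs+\mathbb E_y\Big\langle y_0,\sum_jW_jy_j\Big\rangle\le Cs+\Big(\mathbb E_y\Big\|\sum_jW_jy_j\Big\|^2\Big)^{1/2}.$$

Expand the square. Since $W_j^2\preceq2\Lambda S_j+2\bar A^2$, the diagonal terms sum to at most $2\Lambda f+Cs$. Since each block $\Omega_{ij}$ is symmetric,

$$\mathbb E_y\,y_j^TW_jW_iy_i=\operatorname{tr}(W_jW_i\Omega_{ij})=\operatorname{tr}(W_iW_j\Omega_{ij})=\mathbb E_y\,y_j^TW_iW_jy_i.$$

The off-diagonal terms therefore sum to at most $\|\mathcal M\|\sum_{j\ge1}\operatorname{tr}\Omega_{jj}\le s\|\mathcal M\|$. Solving the resulting inequality for $f$ gives

$$f\le C\big(s+\Lambda+\sqrt{s\|\mathcal M\|}\big).\tag{11}$$

It remains to bound $\|\mathcal M\|$. Each of the next three steps fails with probability at most $Ce^{-t}$, after union bounds over indices.

*Step 2: the Gram matrix.* Let $\beta$ be the spectral norm of $(\langle W_i,W_j\rangle)_{i,j}$. It equals $\|\sum_j\operatorname{vec}(W_j)\operatorname{vec}(W_j)^T\|$. By (10) and Proposition 2,

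$$\beta\le CN/k_m+C\Lambda p_mL.\tag{12}$$

*Step 3: one block row.* Let $\Pi_j$ project on the range of $S_j$. For $i\ne j$, Lemma 2(b) with one summand and $\ell=k_m$, applied conditionally on $S_j$, gives $\|\Pi_jS_i\Pi_j\|\le CL$. Hence

$$\|W_iW_j\|\le\|S_i^{1/2}\|\,\|S_i^{1/2}\Pi_j\|\,\|S_j\|+C\Lambda\le C\Lambda^{3/2}L^{1/2}.$$

Let $\mathcal R_j=(W_1W_j,\ldots,W_{j-1}W_j,0,\ldots,0)$ be block row $j$ of the lower triangular part $\mathcal L$ of $\mathcal M$. Then $\mathcal R_j\mathcal R_j^T=\sum_{i<j}W_iW_j^2W_i$, and the summands are independent given $W_j$. For a unit vector $v$, (10) gives

$$\mathbb E\big(\|W_jW_iv\|^2\mid W_j\big)=\sum_a\mathbb E\big(\langle W_i,W_je_av^T\rangle^2\mid W_j\big)\le C\|W_j\|_F^2/k_m\le C\Lambda^2.$$

Proposition 2 with $b=C\Lambda^3L$ now yields, for all $j$,

$$\|\mathcal R_j\|^2\le CN\Lambda^2+C\Lambda^3L^2\le CN\Lambda^2L^2.\tag{13}$$

*Step 4: all rows.* Let $\mathbb E_{j-1}$ denote expectation given $W_1,\ldots,W_{j-1}$. For any block vector $z=(z_1,\ldots,z_u)$, (10) gives

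$$\mathbb E_{j-1}\|\mathcal R_jz\|^2=\sum_a\mathbb E_{j-1}\Big\langle W_j,\sum_{i<j}W_ie_az_i^T\Big\rangle^2\le\frac C{k_m}\sum_{i,i'<j}\langle W_i,W_{i'}\rangle z_i^Tz_{i'}\le\frac{C\beta}{k_m}\|z\|^2.$$

Apply Proposition 2 to $\mathcal L^T\mathcal L=\sum_j\mathcal R_j^T\mathcal R_j$, with $b$ the right side of (13). Using (12), we obtain

$$\|\mathcal L\|^2\le CN\beta/k_m+CN\Lambda^2L^3\le CN^2+CN\Lambda^2L^3.$$

Since $\|\mathcal M\|\le2\|\mathcal L\|$, substitution in (11) completes the proof. ∎

### A.3 The pilot estimator

**Lemma 4.** *For every fixed $\delta>0$, the constants $c_1,c_2,C_1$ can be chosen so that, under the conditions of either part of Theorem 1, $\|\widehat A-A\|\le\delta$ with probability at least $1-Ce^{-t}$.*

*Proof.* Couple the observed $S_j$ with independent clean matrices $S_j^*$, so that they agree unless group $j$ contains a contaminated observation. The set $O$ of such groups is independent of the $S_j^*$. It contains each index independently, with probability at most $(q+1)\epsilon$. By Lemma 2(b), with probability at least $1-e^{-t}$,

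$$\Big\|\frac1N\sum_jS_j^*-A\Big\|\le C\rho.\tag{14}$$

This settles the case $\epsilon=0$.

Let $\epsilon>0$, and put $\eta=s/N\asymp\epsilon+t/n$. Lemma 2(b) and a union bound over sets of size $2s$ give, with probability at least $1-e^{-t}$,

$$\psi:=\max_{|T|\le2s}\Big\|\frac1N\sum_{j\in T}S_j^*\Big\|\le C\{\eta\log(e/\eta)+\rho^2\}.$$

Put $\Lambda=C\{\kappa+\log(e/\eta)\}$. By Lemma 2(b), the constant can be chosen so that $\mathbb P(\|S_j^*\|>\Lambda)\le\epsilon+t/N\le1/2$. Let $w^*$ be the indicator of $I=\{j\notin O:\|S_j^*\|\le\Lambda\}$. By (3), with probability at least $1-e^{-t}$ we have $N-|I|\le s$. On this event $w^*\in\mathcal W$ and $|O|\le s$.

Set $b_j=1$ for $j\in O$ and $b_j=1-\widehat w_j$ otherwise. Then

$$\widehat A-\frac1N\sum_jS_j^*=\frac1N\sum_{j\in O}\widehat w_jS_j-\frac1N\sum_jb_jS_j^*.$$

The first term has norm at most $F_0(\widehat w)\le F(\widehat w)\le F(w^*)+1/N$. The vector $b\in[0,1]^N$ has sum at most $2s$, so it is a convex combination of indicators of sets of size at most $2s$. The second term thus has norm at most $\psi$. With (14), it suffices to make $F(w^*)$ small.

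For $F=F_0$ we have $F_0(w^*)\le\psi$.

For $F=F_1$ and $n\le L^3$, the trace constraint and (8) give

$$F_1(w^*)\le\eta\Lambda\le Cc_2+C\eta\log(e/\eta).$$

For $F=F_1$ and $n>L^3$, apply Lemma 3 conditionally on $I$. In that bound,

$$\Lambda/N\le C\{\rho^2+\eta\log(e/\eta)\},\qquad\eta\Lambda\sqrt{L^3/N}\le Cc_2+C\eta\log(e/\eta).$$

All these quantities are as small as required when $c_1$, $c_2$ and $1/C_1$ are small. ∎

### A.4 The refinement

Put $d_0=R\{1+(c_0^{-2M}+1)/g\}$ and $\delta=g/(12\sqrt{d_0})$. Let $P_m$ be the orthogonal projection on $\mathcal E_m$, and let $\widehat P_m=\widehat\Gamma_m\widehat\Gamma_m^T$.

**Lemma 5.** *Under the conditions of Theorem 1, condition on a pilot with $\|\widehat A-A\|\le\delta$. Then $\widehat\Gamma_m$ has at most $d_0$ columns and, with probability at least $1-2e^{-t}$,*

$$\|(I-\widehat P_m)P_m\|\le C\big(\rho+\sqrt{\epsilon/k}\big).$$

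*Proof.* There are at most $1+\|\widehat A\|/g$ eigenvalue groups, so $V$ has at most $d_0$ columns. By Lemma 1 and (B1), the eigenvalues of $A$ on $\mathcal E_m$ are at least $2g$ away from the rest. By Weyl's inequality, the eigenvalues of $\widehat A$ with the same indices are at least $2g-2\delta\ge g$ away from the rest. They therefore form a union of groups. There are at most $R$ of these eigenvalues, so all are retained. The lemma follows at once if $V$ or $V_\perp$ is empty, and we exclude these cases.

*The noiseless iteration.* The operator $\mathcal T$ multiplies each entry by an eigenvalue difference of magnitude at least $g$. Hence $\|\mathcal T^{-1}H\|_F\le\|H\|_F/g$. Since $(V_\perp^T-KV^T)\widehat AV_K=\mathcal TK$, the noiseless update is

$$\Phi(K):=K-\mathcal T^{-1}\{(V_\perp^T-KV^T)AV_K\}=-\mathcal T^{-1}\{(V_\perp^T-KV^T)(A-\widehat A)V_K\}.$$

On the ball $\|K\|_F\le1/2$, both $V_K$ and $V_\perp^T-KV^T$ have norm at most $3/2$. On this ball,

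$$\|\Phi(K)\|_F\le\frac{3\delta\sqrt{d_0}}g=\frac14,\qquad\|\Phi(K)-\Phi(K')\|_F\le\frac{3\delta}g\|K-K'\|_F\le\frac14\|K-K'\|_F.$$

So $\Phi$ has a fixed point $K^*$ in the ball. The kernel of $V_\perp^T-K^*V^T$ is the range $\mathcal V$ of $V_{K^*}$. The fixed point equation thus says that $\mathcal V$ is invariant under $A$.

*The space $\mathcal V$ contains $\mathcal E_m$.* Suppose not. Projecting a suitable eigenvector in $\mathcal E_m$ on $\mathcal V^\perp$ gives a unit vector $z\perp\mathcal V$ with $Az=az$, where $a$ is an eigenvalue of $A$ on $\mathcal E_m$. Orthogonality gives $\|V^Tz\|=\|K^{*T}V_\perp^Tz\|\le1/2$. The number $a$ is within $\delta$ of a retained eigenvalue, so

$$(g-\delta)\|V_\perp^Tz\|\le\|(\widehat A-aI)z\|\le\delta.$$

Thus $\|V_\perp^Tz\|\le1/2$ as well, which contradicts $\|z\|=1$.

*The noisy iteration.* Batch $j$ is independent of $K_j$. If $\|K_j\|_F\le1/2$, Lemma 2(a) shows that the clean covariance of $\operatorname{vec}(SV_{K_j})$ has norm at most $C/k$ and trace at most $C\kappa$. Since $4^J\le4/\rho$ and $\rho\ge N^{-1/2}$, we have $N_j\ge2^{-j-1}N$ and

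$$(t+j+\kappa)/N_j\le2^{j+1}(1+j)\rho^2\le8\rho.$$

Proposition 1 therefore gives, with conditional probability at least $1-2e^{-t-j}$,

$$\|K_{j-1}-\Phi(K_j)\|_F\le\frac3{2g}\|\widehat\mu_j-AV_{K_j}\|_F\le e_j:=C\Big\{\sqrt{2^j(1+j)}\,\rho+\sqrt{\epsilon/k}\Big\}.$$

For small $c_1$ and large $C_1$, we have $e_j\le C(\sqrt\rho+\sqrt\epsilon)\le1/4$. By induction all iterates stay in the ball, with total failure probability at most $2e^{-t}$. Contraction gives

$$\|K_0-K^*\|_F\le4^{-J}+\sum_{j=1}^J4^{1-j}e_j\le C\big(\rho+\sqrt{\epsilon/k}\big).$$

Finally, a unit vector $\gamma\in\mathcal E_m$ equals $V_{K^*}V^T\gamma$. Its distance from the range of $V_{K_0}$ is therefore at most $\|K_0-K^*\|$. ∎

### A.5 Proof of Theorem 1

Apply Lemmas 4 and 5 to every mode, and condition on the resulting $\widehat\Gamma_m$. These matrices are independent of the observations used in Step 5. Put $\Theta_l=[\![B_l;\widehat\Gamma_1^T,\ldots,\widehat\Gamma_M^T]\!]$. Telescoping over the modes gives

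$$\|\widehat B-B\|_F\le\|\widehat\Theta-\Theta\|_F+\|B\|_F\sum_m\|(I-\widehat P_m)P_m\|.\tag{15}$$

By (B3), the second term is at most $C(\rho+\sqrt{\epsilon/k})$. The tensor $\Theta$ has at most $qd_0^M$ entries, so it suffices to treat one entry.

Consider a clean block with design matrix $\mathbb X$, and expose its rows one at a time. Apply (B2) to a unit vector orthogonal to the earlier rows. With probability at least $c_0^q$, every row has distance at least $c_0$ from the span of the earlier rows, norm at most $1/c_0$, and scale $G_i\ge c_0$. On this event $|\det\mathbb X|\ge c_0^q$, and hence $\|\mathbb X^{-1}\|\le C$.

Given the predictors and scales of a nonsingular clean block, its error in the chosen entry is $N(0,\tau^2)$ for some $\tau>0$. On the event just described, $\tau\le C$.

For $0<x\le1$, give a block the score $1$ if its error exceeds $x$, the score $-1$ if its error is at most $x$, and the score $0$ if it is discarded. By symmetry of the normal law, a clean block has expected score at most $-cx$. Under (5), the expected score is at most $-cx+2q\epsilon$.

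Take $x=C(\epsilon+\sqrt{t/n})$, which is at most 1 for small $c_1$ and large $C_1$. There are at least $cn$ independent blocks. By Hoeffding's inequality, the total score is negative with probability at least $1-e^{-t}$, and then the median error is at most $x$. The lower tail is treated in the same way. Substitution in (15) proves (7) in both parts.

Decreasing $c_1$ and increasing $C_1$ until $c_1+1/C_1\le c_2$ gives the last assertion of the theorem. ∎

### A.6 Proof of Theorem 2

Let $X$ be uniform on $\{-1,1\}^q$ and independent of $G$. For a unit vector $v$ and $\alpha\in[1/2,1]$, let $P_{\alpha,v}$ be the model with

$$B_1=\alpha\,v\circ e_1\circ\cdots\circ e_1,\qquad\Sigma_1=I-\Delta vv^T,\qquad\Sigma_m=I-e_1e_1^T/2\quad(m\ge2),$$

and $B_l=0$ for $l\ge2$. For $\Delta=1/2$ and small $c_0$, it satisfies (B1)–(B3).

Revealing $G$ can only increase the Kullback–Leibler divergence, and $\mathbb EG=1$. For $0\le\Delta\le1/2$, the Gaussian formula gives

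$$\mathrm{KL}(P_{\alpha,v},P_{\alpha',v'})\le2^{M-1}\|\alpha v-\alpha'v'\|^2+\frac{k\Delta^2}{2(1-\Delta)}\{1-(v^Tv')^2\}.\tag{16}$$

First take $v=v'$, $|\alpha-\alpha'|=c/\sqrt n$ and $Q=P$. Le Cam's two-point bound gives the term $n^{-1/2}$.

Next take $v=v'$ and $|\alpha-\alpha'|=c\epsilon$. By Pinsker's inequality, the total variation distance is at most $\epsilon$. The measure $(1-\epsilon)\max(P_{\alpha,v},P_{\alpha',v})$ then has mass at most one. Any probability measure dominating it has the form (5) for both parameters. This gives the term $\epsilon$.

Finally, suppose that $p_1$ exceeds a large constant. Choose a $1/2$-separated set of at least $e^{cp_1}$ unit vectors $z\perp e_1$. Put $\alpha=1$, $v_z=\sqrt{1-\tau^2}\,e_1+\tau z$ and $Q=P$. The coefficients are $\tau/2$-separated. By (16), the divergences between the laws of the sample are at most $Cn(1+k\Delta^2)\tau^2$. Fano's inequality with $\tau^2=c\min[1,p_1/\{n(1+k\Delta^2)\}]$ gives (9). For bounded $p_1$, (9) follows from the term $n^{-1/2}$.

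Setting $\Delta=1/2$ and taking the largest of the three bounds proves the theorem. ∎

### A.7 Proof of Theorem 3

*Construction.* Take $X$ and $\Sigma_2,\ldots,\Sigma_M$ as in Section A.6, and let $G=1$. Define the $p_1\times k$ matrix

$$\widetilde Y=X_1[\![Y;I,\Sigma_2^{-1/2},\ldots,\Sigma_M^{-1/2}]\!]_{(1)}.$$

Under the null, take $B=0$, $\Sigma_1=I$ and $Q=P$. Then $\widetilde Y$ is standard normal and independent of $X$.

Under the alternative, draw one uniform unit vector $v\in\mathbb R^{p_1}$ for the whole sample. Given $v$, the observations are independent, and each $\widetilde Y$ is independent of its $X$. The component of $\widetilde Y$ orthogonal to $v$ is standard normal and independent of

$$v^T\widetilde Y=\big(\mu+\zeta_1/\sqrt2,\ \sqrt{1+\sigma}\,\zeta_2,\ldots,\sqrt{1+\sigma}\,\zeta_k\big).\tag{17}$$

Here $\mu$, $\sigma$ and the standard normal variables $\zeta_j$ are independent. We let $\sigma=-1/2$ with probability $1-\epsilon/2$ and $\sigma=1/\epsilon-1/2$ otherwise, so that $\mathbb E\sigma=0$. The variable $\mu$ equals a constant $\alpha$ with probability $1-\epsilon/2$.

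The event $\{\mu=\alpha,\sigma=-1/2\}$ has probability at least $1-\epsilon$. Given this event, the observation follows (4) with $\Sigma_1=I-vv^T/2$ and $B_1=2^{-(M-1)/2}\alpha\,v\circ e_1\circ\cdots\circ e_1$. So for each $v$ the law has the form (5). We use two choices of $\mu$.

(i) If $k^2\ge p_1$, take $\alpha=1$ and let the other value of $\mu$ be $1-2/\epsilon$. Then $\mathbb E\mu=0$, and $\mathbb E|\mu|^d\le C^d\epsilon^{1-d}$ for $d\ge1$.

(ii) In general, take $\alpha=c\sqrt\epsilon$. Put masses $\epsilon/8\pm a$ at $\pm h$ and $\epsilon/8\pm b$ at $\pm2h$. The equation $\mathbb E\mu^2=1/2$ determines $h\asymp\epsilon^{-1/2}$. The equations $\mathbb E\mu=\mathbb E\mu^3=0$ read

$$2a+4b=-(1-\epsilon/2)\alpha/h,\qquad2a+16b=-(1-\epsilon/2)(\alpha/h)^3.$$

Their solution satisfies $|a|,|b|\le C\alpha/h\le\epsilon/8$ for small $c$, so the masses are nonnegative. Also $\mathbb E|\mu|^d\le C^d\epsilon^{1-d/2}$ for $d\ge2$.

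*Hermite expansion.* Let $a_d$ be the sum of the squared expectations, under the law (17), of the orthonormal Hermite polynomials of total degree $d$ on $\mathbb R^k$. The Hermite generating function of $\widetilde Y$, evaluated at a matrix $H$, equals that of (17) evaluated at $v^TH$. Hence the degree-$d$ coefficient vectors for two directions $v,v'$ have inner product $a_d(v^Tv')^d$.

The predictors have the same law under both hypotheses and are independent of the matrices $\widetilde Y$. Parseval's identity therefore gives, for independent uniform $v,v'$,

$$1+\mathrm{Adv}_D^2=\sum_{d_1+\cdots+d_n\le D}a_{d_1}\cdots a_{d_n}\,\mathbb E(v^Tv')^{d_1+\cdots+d_n}.$$

Put $r=\sqrt{D/p_1}$. For $d\le D$ we have $0\le\mathbb E(v^Tv')^d\le r^d$. Let $a_d'$ and $a_d''$ be the analogues of $a_d$ for the first coordinate of (17) and for the other coordinates. These two parts are independent, so

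$$1+\mathrm{Adv}_D^2\le\Big(\sum_{d\ge0}a_d'r^d\Big)^n\Big(\sum_{d\ge0}a_d''r^d\Big)^n,\qquad a_0'=a_0''=1.\tag{18}$$

*The other coordinates.* The odd terms $a_d''$ vanish. The term $a_{2j}''$ equals $(\mathbb E\sigma^j)^2$ times the coefficient of $z^j$ in $(1-z)^{-(k-1)/2}$, and that coefficient is at most $k^j$. Since $\mathbb E\sigma=0$ and $|\mathbb E\sigma^j|\le\epsilon^{1-j}$,

$$\sum_{d\ge1}a_d''r^d\le\epsilon^2\sum_{j\ge2}\Big(\frac D{\epsilon^2\kappa}\Big)^j\le\frac{2D^2}{\epsilon^2\kappa^2}.$$

*The first coordinate.* With $\mathrm i=\sqrt{-1}$, we have

$$a_d'=\{\mathbb E(\mu+\mathrm i\zeta_1/\sqrt2)^d\}^2/d!\le C^d\{1+(\mathbb E|\mu|^d)^2\}.$$

In case (i), $a_1'=0$ and $p_1\ge\kappa^2$, so

$$\sum_{d\ge1}a_d'r^d\le\epsilon^2\sum_{d\ge2}(Cr/\epsilon^2)^d\le\frac{CD}{\epsilon^2p_1}\le\frac{CD^2}{\epsilon^2\kappa^2}.$$

In case (ii), $a_1'=a_2'=a_3'=0$ and $p_1\ge\kappa$, so

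$$\sum_{d\ge1}a_d'r^d\le\epsilon^2\sum_{d\ge4}(Cr/\epsilon)^d\le\frac{CD^2}{\epsilon^2p_1^2}\le\frac{CD^2}{\epsilon^2\kappa^2}.$$

The condition $\epsilon^2\kappa\ge CD$ makes each geometric ratio at most $1/2$. Substitution in (18) completes the proof. ∎
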